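# The Two-Step Arellano–Bond Estimator in Long Panels: A Sharp Threshold for Too Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Arellano–Bond estimator, reported with Windmeijer's standard errors and Hansen's test, is the default method for dynamic panels. It inverts the sample covariance matrix of $m\asymp T^2$ moment conditions across $N$ units, and existing theory requires $m$ to be a vanishing fraction of $N$. We derive its distribution when $m/N\to c$. For every $c<1$ the estimator is asymptotically normal with no bias. Its conventional standard errors are inconsistent when $c>0$, but Windmeijer's correction, designed as a finite-sample adjustment for fixed $m$, is consistent. Under homoskedasticity the variance exceeds the efficient GMM variance by the factor $1+c(1-c)\le 5/4$. Hansen's statistic does not have its nominal distribution, and we correct it. These results allow general linear feedback, unit and time effects, skewed errors, and multiplicative heteroskedasticity in both dimensions. The threshold $m=N$ is sharp. With the Moore–Penrose weighting matrix, the estimator can lose the $\sqrt{NT}$ rate for every $c>1$, and it can be inconsistent when $T\asymp N^{2/3}$.

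## 1. Introduction

Dynamic panel models describe $N$ units over $T$ periods, allowing for unobserved heterogeneity and for feedback from past outcomes to current regressors. Applications usually report the two-step estimator of Arellano and Bond (1991), henceforth AB, the standard errors of Windmeijer (2005), and the overidentification test of Hansen (1982). The number $m$ of moment conditions grows like $T^2$. It is therefore comparable to $N$ even in panels of moderate length.

How many moment conditions are too many? Chernozhukov, Fernández-Val, Huang and Wang (2024) motivate their AB-LASSO estimator by the small-bias condition $m^2/(NT)\to0$ of Chen et al. (2019), which amounts to $T^3/N\to0$. In their simulations the error of two-step AB tends to increase as periods are added. Practitioners use a far more permissive rule of thumb, $m<N$, which Roodman (2009) warns against treating as a guarantee. To our knowledge there is no distribution theory for the estimator anywhere near this boundary.

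We show that $m=N$ is the true threshold for the estimator. If $m/N\to c<1$, two-step AB is asymptotically normal and correctly centered, even when $m^2/(NT)$ diverges. Estimating the weighting matrix changes the variance at first order, and Windmeijer's formula converges to exactly the changed variance. If $c>1$, a bias that dominates the sampling error can appear. The simulation designs for AB in Chernozhukov et al. (2024), and their application, all have $m>N$.

The argument rests on a regression. The inverse sample covariance matrix times the sample moments is the coefficient from regressing a vector of ones on the units' moment vectors. If those vectors were symmetrically distributed, this regression would be self-normalizing for every $m<N$, as in Eaton and Efron (1970). Feedback destroys the symmetry. Asymmetry is what causes the weighting-matrix bias of Altonji and Segal (1996) and Newey and Smith (2004). We show that the nesting of the AB instruments cancels the leading third moment exactly, and that what remains does not affect the estimator. It does affect Hansen's statistic.

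Alvarez and Arellano (2003) derive the long-panel distribution of one-step AB in the autoregressive model. Hayakawa (2015) and Phillips (2022) study other estimators with structured weighting matrices. Theory for an unrestricted estimated weighting matrix requires $m^2/N\to0$ or more (Koenker and Machado, 1999; Donald et al., 2003; Newey and Windmeijer, 2009). Windmeijer (2005), Hwang et al. (2022) and Andrews et al. (2026) hold $m$ fixed. Caner and Kock (2018), Carrasco and Nayihouba (2024) and Chernozhukov et al. (2024) change the estimator.

Our proportional asymptotics follow Bekker (1994). Anatolyev and Gospodinov (2011) find a variance factor $1-c$ for the Sargan statistic in homoskedastic cross-sections. Factors of $1-c$ due to an estimated covariance matrix are also known for Gaussian and elliptical vectors (Rao, 1967; El Karoui, 2010). The AB moments are different: they are about $T^2$ quadratic functions of only about $T$ shocks. Marchenko–Pastur laws are known for such vectors (Bryson et al., 2021), but inference requires the centering to precision $o(N^{-1/2})$.

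The paper has three main results. First, Theorem 3.1 gives the distribution of the estimator and proves that Windmeijer's standard errors are valid for all $c<1$. Second, Theorem 3.2 gives the null distribution of Hansen's statistic and a corrected test. It explains the collapse in rejection rates documented by Bowsher (2002). Third, Theorem 3.3 shows that the estimator can fail as soon as $c>1$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $|\cdot|_F$ for the Frobenius norm, and $\mathbf 1$ for a vector of ones. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $N$ or $T$. All limits are taken as $N\to\infty$ with $T=T_N$.

**Outline.** Section 2 defines the model and the statistics. Section 3 states the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2. Model and Estimators

Consider the model
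$$
Y_{it}=\alpha_i+\gamma_t+X_{it}'\theta^0+\varepsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T .
$$
The vector $X_{it}$ has fixed dimension $d$, is predetermined, and may contain lagged outcomes. The instruments $V_{it}\in\mathbb R^{m_t}$ are nested, meaning that $V_{it}$ contains $V_{i,t-1}$. The leading case stacks the distinct entries of $X_{i1},\dots,X_{it}$.

Time effects are removed by subtracting cross-sectional means from all variables. Unit effects are removed by forward orthogonal deviations,
$$
\Delta Z_{it}=\sqrt{\tfrac{T-t}{T-t+1}}\Big(Z_{it}-\tfrac1{T-t}\textstyle\sum_{j>t}Z_{ij}\Big).
$$
With $m=\sum_{t<T}m_t$, let
$$
g_i(\theta)=\big(V_{it}(\Delta Y_{it}-\Delta X_{it}'\theta)\big)_{t<T}\in\mathbb R^m,\qquad D_i=-\frac{\partial g_i}{\partial\theta'},\qquad S(\theta)=\frac1N\sum_ig_i(\theta)g_i(\theta)' .
$$
Write $\bar g(\theta)$ and $\bar D$ for averages over units.

**Definition 2.1 (Two-step AB).**

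1. The one-step estimator $\tilde\theta$ minimizes $\bar g(\theta)'\hat\Omega_0^{-1}\bar g(\theta)$, where $\hat\Omega_0$ is block diagonal with blocks $N^{-1}\sum_iV_{it}V_{it}'$.
2. The two-step estimator $\hat\theta$ minimizes $\bar g(\theta)'\tilde R\,\bar g(\theta)$, where $\tilde R=S(\tilde\theta)^{-1}$.

**Definition 2.2 (Variance estimators and Hansen's statistic).** Let $\hat\Lambda=\hat\Omega_0^{-1}\bar D(\bar D'\hat\Omega_0^{-1}\bar D)^{-1}$. The robust one-step and conventional two-step variance estimators are
$$
\hat\Sigma_1=N^{-1}\hat\Lambda'S(\tilde\theta)\hat\Lambda,\qquad \hat\Sigma_2=(N\bar D'\tilde R\bar D)^{-1}.
$$
Windmeijer's estimator is
$$
\hat\Sigma_W=\hat\Sigma_2+\hat\Psi\hat\Sigma_2+\hat\Sigma_2\hat\Psi'+\hat\Psi\hat\Sigma_1\hat\Psi',
$$
where column $j$ of $\hat\Psi$ is $-(\bar D'\tilde R\bar D)^{-1}\bar D'\tilde R\,\{\partial S(\tilde\theta)/\partial\theta_j\}\,\tilde R\,\bar g(\hat\theta)$. Hansen's statistic is $J=N\bar g(\hat\theta)'\tilde R\,\bar g(\hat\theta)$.

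**Remark 2.1 (First differences).** With nested instruments, the first-difference moments are a nonsingular linear transformation of $g_i$ (Arellano and Bover, 1995). Whenever $S(\tilde\theta)$ is invertible, the statistics above coincide with their usual first-difference versions.

## 3. Main Theorems

The data generating process may change with $N$. The constants $C$ and $\delta_0$ below do not.

**Assumption 3.1 (Data generating process).** The pairs $(s_i,\omega_i)$ are i.i.d. over $i$.

(i) The scale $s_i$ has a fixed distribution on $[1/C,C]$, normalized by $Es_i^2=1$, and is independent of $\omega_i$.

(ii) The vector $\omega_i\in\mathbb R^p$, with $T\le p\le C\sqrt N$, has independent coordinates. They have mean zero, variance one, and uniformly bounded moments of each order.

(iii) The errors are $\varepsilon_{it}=s_i^{1/2}\sigma_t\omega_{it}$ for $t\le T$, with $\sigma_t\in[1/C,C]$.

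(iv) Apart from nonrandom means, $X_{it}$ and $V_{it}$ are linear functions of $s_i^{1/2}\omega_i$ that do not involve $\omega_{it},\dots,\omega_{iT}$. The matrix $\operatorname{Var}(V_{it})$ is nonsingular.

The last $p-T$ coordinates generate the unit effects, the initial conditions and the other shocks to the regressors. The feedback coefficients may vary over time, and no stationarity is imposed. When $p=O(T)$ and all lags are used, the bound on $p$ follows from $m<N$.

Let $D=ED_i$ and $\Omega=E[g_i(\theta^0)g_i(\theta^0)']$, and let $\Omega_0$ be the population counterpart of $\hat\Omega_0$. All three are computed after subtracting population means. Put $\Lambda=\Omega_0^{-1}D(D'\Omega_0^{-1}D)^{-1}$. The textbook variances of efficient and one-step GMM are
$$
\Sigma^*=(ND'\Omega^{-1}D)^{-1},\qquad \Sigma_1=N^{-1}\Lambda'\Omega\Lambda .
$$

**Assumption 3.2 (Identification).** The matrix $D$ has rank $d$. There is a linear decomposition $X_{it}-EX_{it}=\eta_i+X^\circ_{it}$, with $\eta_i$ not involving $\omega_{i1},\dots,\omega_{iT}$, such that
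$$
\big\|\operatorname{Var}\big((a'X^\circ_{it})_{t\le T}\big)\big\|\le \ell^2\,a'D'\Omega^{-1}Da\quad\text{for all }a\in\mathbb R^d,
$$
where $\ell\le CN^{-\delta_0}$ for some $\delta_0>0$.

**Example 3.1 (Weakly dependent regressors).** Suppose that $\operatorname{Var}(X^\circ_{it})$ is bounded below, that the autocovariances of $X^\circ_{it}$ have a summable envelope, and that all lags are used. The left side of the inequality is then $O(|a|^2)$. The single instrument $a'(X_{it}-X_{i,t-k})$, for a large fixed $k$, shows that $a'D'\Omega^{-1}Da\gtrsim T|a|^2$. So Assumption 3.2 holds with $\ell\asymp T^{-1/2}$ whenever $T$ grows like a power of $N$.

### 3.1. Fewer Moments than Units: Inference on $\theta^0$

For $c\in[0,1)$, let $\tau\ge0$ solve $E[(1+s^2\tau)^{-1}]=1-c$, and define
$$
\kappa=E\Big[\frac{s^2}{1+s^2\tau}\Big],\qquad \lambda=1-\frac1{Es}E\Big[\frac{s}{1+s^2\tau}\Big].
$$
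If $s_i\equiv1$, then $\kappa=1-c$ and $\lambda=c$.

**Theorem 3.1 (Asymptotic normality and validity of Windmeijer's correction).** Suppose that Assumptions 3.1 and 3.2 hold and that $m/N\to c\in[0,1)$. Let
$$
\Sigma=\kappa(1+2\lambda)\Sigma^*+\lambda^2\Sigma_1 .
$$
Then:

(i) $\Sigma^{-1/2}(\hat\theta-\theta^0)\to_d\mathrm N(0,I_d)$;

(ii) $(\Sigma^*)^{-1/2}\hat\Sigma_2(\Sigma^*)^{-1/2}\to_p\kappa I_d$;

(iii) $\Sigma^{-1/2}\hat\Sigma_W\Sigma^{-1/2}\to_pI_d$.

Hence $t$-tests, Wald tests and confidence sets based on $\hat\Sigma_W$ are asymptotically exact. If all variables have mean zero, the conclusions also hold without demeaning.

**Remark 3.1 (The cost of the second step).** When $s_i\equiv1$,
$$
\Sigma=(1-c)(1+2c)\Sigma^*+c^2\Sigma_1 .
$$
The second step therefore improves the estimate of $a'\theta^0$ if and only if $a'\Sigma_1a/a'\Sigma^*a>(1+2c)/(1+c)$. If $\sigma_t$ is also constant, then $\Sigma_1=\Sigma^*$ and $\Sigma=\{1+c(1-c)\}\Sigma^*$. The loss is at most 25%, and it vanishes both as $c\to0$ and as $c\to1$.

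**Remark 3.2 (The rate condition).** When all lags are used and $c>0$, the ratio $m^2/(NT)$ diverges at rate $T$. The small-bias condition is therefore far from necessary.

### 3.2. Fewer Moments than Units: Specification Testing

Let $\tilde G$ be the $N\times m$ matrix with rows $g_i(\tilde\theta)'$, and let $\hat P$ be the projection on its column space. Define
$$
\hat B=\sum_{i\ne j}\frac{\hat P_{ij}^3}{(1-\hat P_{ii})(1-\hat P_{jj})},\qquad \hat\sigma_J^2=2\sum_i\hat P_{ii}(1-\hat P_{ii}).
$$

**Theorem 3.2 (A corrected Hansen test).** Under the assumptions of Theorem 3.1 with $c>0$,
$$
(J-m-\hat B)/\hat\sigma_J\to_d\mathrm N(0,1).
$$
If $s_i\equiv1$, then $\hat\sigma_J^2/(2m)\to_p1-c$ and
$$
\hat B=(1-c)N^{-1}E[(g_1'\Omega^{-1}g_2)^3]+o_p(\sqrt m),
$$
where $g_1,g_2$ are the population-demeaned moments at $\theta^0$.

**Example 3.2 (Panel AR(1)).** Take the stable autoregression with all lags as instruments, $s_i\equiv1$, and $p=T+2$. The two extra coordinates generate the unit effect and the initial condition. Appendix A.3 shows that
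$$
(J-m)/\sqrt{2m}\to_d\mathrm N\big(2c(1-c),\,1-c\big).
$$
With constant $\sigma_t$, the theorems give the following limits.

| $c$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| Variance relative to $\Sigma^*$ | 1.19 | 1.25 | 1.19 | 1.09 |
| Coverage of the conventional 95% interval | 0.88 | 0.78 | 0.63 | 0.45 |
| Coverage of Windmeijer's 95% interval | 0.95 | 0.95 | 0.95 | 0.95 |
| Size of the usual 5% Hansen test | 0.071 | 0.053 | 0.006 | 0.000 |

### 3.3. More Moments than Units

When $m>N$, the matrix $S(\tilde\theta)$ is singular and a generalized inverse is needed. The estimator then depends on that choice and on how the moments are written. We take the Moore–Penrose inverse and the original first-difference moments of the autoregression,
$$
Y_{ij}\{Y_{it}-Y_{i,t-1}-\theta(Y_{i,t-1}-Y_{i,t-2})\},\qquad 0\le j\le t-2,\quad t\le T,
$$
so that $m=T(T-1)/2$. The estimator already fails for Gaussian white noise.

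**Theorem 3.3 (Sharpness and inconsistency).** Let $Y_{it}$, $0\le t\le T$, be i.i.d. standard normal, so that $\theta^0=0$. Compute $\hat\theta$ as just described, without demeaning, from any first-step estimator $\tilde\theta=O_p((NT)^{-1/2})$.

(i) If $m/N\to c\in(1,\infty)$, then $\Pr(\hat\theta<-T^{-1-\delta})\to1$ for every $\delta>0$. In particular, $\sqrt{NT}\,\hat\theta\to_p-\infty$.

(ii) If $T^3/N^2\to b\in(0,\infty)$, then $\hat\theta\to_p-2b/(b+8)$.

One-step AB has the required rate in both regimes (Alvarez and Arellano, 2003). The failure is therefore caused by the second step.

## 4. Concluding Remarks

The rule of thumb $m<N$ is right for the two-step estimator with Windmeijer's standard errors. It does not protect the conventional standard errors or the usual Hansen test, and Theorem 3.2 repairs the latter.

The results have limits. They assume linear processes and multiplicative heteroskedasticity, and they exclude weak identification and the boundary $c=1$. Theorem 3.3 concerns one design and one generalized inverse, which is enough for sharpness. General conditional heteroskedasticity and the system GMM estimator remain open.

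## Appendix A. Technical Proofs

### A.1. Normalization and Useful Lemmas

We write $Z\prec a$, or $Z=O_\prec(a)$, if the norm of $Z$ has $L^k$ norm at most $C_{k,\delta}N^\delta a$ for all $k$ and all $\delta>0$. Such bounds are uniform in any indices and nonrandom unit vectors involved. They are preserved by products and conditional expectations. "With high probability" means with probability $1-O(N^{-k})$ for every $k$. Enlarging $\ell$ if necessary, we assume $\ell\ge N^{-1/4}$. For a square matrix $A$, put $\langle A\rangle=\omega'A\omega-\operatorname{tr}A$.

We use three consequences of Burkholder's inequality.

**(B1)** Take a linear combination of distinct products of at most four factors $\omega_a$ or $\omega_a^2-1$, with distinct indices in each product. Its $L^k$ norm is at most $C_k$ times the Euclidean norm of its coefficients. In particular, $\|\langle A\rangle\|_{L^k}\le C_k|A|_F$.

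**(B2)** Let $F$ be a vector-valued function of the $N$ units. Suppose that $F-F_{(i)}\prec a$ for each $i$, where $F_{(i)}$ does not depend on unit $i$. Then $F-EF\prec\sqrt N a$. We say that $F$ has *influence* $a$.

**(B3)** For symmetric matrix martingale differences $d_i$ and $k\ge2$, Junge and Xu (2003) prove
$$
E\operatorname{tr}\Big|\sum_id_i\Big|^k\le C_k\Big\{E\operatorname{tr}\Big(\sum_iE[d_i^2\mid\mathcal F_{i-1}]\Big)^{k/2}+\sum_iE\operatorname{tr}|d_i|^k\Big\}.
$$
So if the dimension and the number of terms are polynomial in $N$, the bounds $d_i\prec a$ and $\sum_iE[d_i^2\mid\mathcal F_{i-1}]\prec a^2$ imply $\sum_id_i\prec a$.

**Normalization of the moments.** From now on $g_i$ and $D_i$ are evaluated at $\theta^0$ and use population demeaning. Sample demeaning is restored in Lemma A.6 and in the proofs of the theorems. Put $\bar s=Es$ and $\xi_i=s_i^{1/2}\omega_i$.

Let $\Pi_t$ project $\mathbb R^p$ on the span of the coefficient vectors of $V_{it}$. Write $\Delta\varepsilon_{it}=f_t^{0\prime}\xi_i$, and orthonormalize $f^0_{T-1},\dots,f^0_1$, in this order, to obtain $f_{T-1},\dots,f_1$. The vector $f_t$ is supported on coordinates $t,\dots,T$, where the range of $\Pi_t$ vanishes. Hence
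$$
\Pi_tf_j=0\quad\text{for }j\ge t. \tag{A.1}
$$

By nesting, a nonrandom nonsingular transformation turns $g_i$ into $s_i\phi_i$. The entries of $\phi$ are $(z'\omega)(f_t'\omega)$, with $z$ ranging over an orthonormal basis of the range of $\Pi_t$. This transformation changes none of the statistics in Theorems 3.1 and 3.2.

Identify $u\in\mathbb R^m$ with a sequence $(z_t)_{t<T}$, where $z_t$ lies in the range of $\Pi_t$. Then $u'\phi=\langle[u]\rangle$ for the zero-diagonal matrix
$$
[u]=\tfrac12\sum_t(z_tf_t'+f_tz_t').
$$
By (A.1), $E(u'\phi)^2=2|[u]|_F^2=|u|^2$, so $\Omega=I$. The same computation with $f_t^0$ shows that the eigenvalues of $\Omega_0$ are bounded above and below. Define $\|u\|_{\rm op}=\|[u]\|$, which is at most $|u|$.

**Normalization of the Jacobian.** Reparametrize $\theta$ so that $D=\bar s\Gamma$ with $\Gamma'\Gamma=I_d$. Fix a column $j$. Let $L$ be the $p\times p$ matrix whose column $t\le T$ is the coefficient vector of $X^\circ_{it,j}/\sigma_t$, and whose other columns vanish. Then $L$ has zero diagonal and $\|L\|\lesssim\ell$. Column $j$ of $D_i$ is $s_i(\Gamma_j+k_i)$, where
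$$
\Gamma_j=(\Pi_tLf_t)_t,\qquad u'k=\Big\langle\sum_tz_tf_t'L'\Big\rangle\prec\ell|u|. \tag{A.2}
$$

Each tail sum $\sum_{t\ge t_0}f_tf_t'$ is a diagonal matrix minus a bounded matrix of rank one. Its trace against $L$ is therefore $O(\ell)$. Summation by parts gives
$$
\Big|\sum_tn_tf_t'Lf_t\Big|\lesssim\ell\,n_{T-1} \tag{A.3}
$$
for every nonnegative nondecreasing sequence $n_t$. The same holds with $f_t^0$ in place of $f_t$.

**Lemma A.1 (Quadratic forms).**

(i) For symmetric $B$, the variable $Q_B=\phi'B\phi-\operatorname{tr}B$ equals $\langle K_B\rangle$ plus a remainder. Both $\|K_B\|$ and every $L^k$ norm of the remainder are $O(p\|B\|)$.

(ii) Let $n\in\{2,3\}$, and let $A_0,\dots,A_n$ be symmetric. If $A_0$ has zero diagonal, then
$$
|\operatorname{cum}(\langle A_0\rangle,\dots,\langle A_n\rangle)|\lesssim\|A_0\|\prod_{j\ge1}|A_j|_F .
$$
For $n=2$ this holds for every $A_0$, provided $A_1$ and $A_2$ have zero diagonal.

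(iii) $|E[(u'\phi)|\phi|^2]|\lesssim p\,\|u\|_{\rm op}\log T$.

(iv) If $H$ has columns $h_t$, the matrix with columns $\Pi_th_t$ has norm $O(\|H\|\log T)$.

*Proof.* (i) We have $\phi=U\Phi$, where $\Phi=(\omega_a\omega_b)_{a<b}$ and $UU'=I$. Put $\tilde B=U'BU$, so that $|\tilde B|_F\le p\|B\|$. Expand $\Phi'\tilde B\Phi$, writing each $\omega_a^2$ as $1+(\omega_a^2-1)$. The terms of degree two form $\langle K_B\rangle$, where
$$
(K_B)_{bc}=\sum_{a\ne b,c}\tilde B_{\{a,b\},\{a,c\}} .
$$
This is a sum of $p$ principal submatrices of $\tilde B$. The higher terms are bounded by (B1).

(ii) By the formula for cumulants of products, the cumulant is a finite sum over connected multigraphs with edges $A_0,\dots,A_n$. Each vertex carries a summation index and a bounded weight, and meets at least two distinct edges. A loop represents the diagonal of its matrix. By Cauchy–Schwarz, a sum in which every index occurs in at least two factors is bounded by the product of the Euclidean norms of the factors.

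The edge $A_0$ is not a loop. If each of its endpoints meets two other edges, bound its entries by $\|A_0\|$ and delete it. Otherwise some endpoint meets only $A_0$ and one $A_j$. Summing over that index merges them into one factor of Euclidean norm $O(\|A_0\||A_j|_F)$. Since the graph is connected and $n\ge2$, every remaining index still occurs in two factors. This proves the first claim.

For the second claim it remains to treat a diagonal $A_0$. Use
$$
\operatorname{Cov}(\omega_a^2,\langle A_1\rangle\langle A_2\rangle)=4(E\omega_a^4-1)(A_1A_2)_{aa}.
$$

(iv) This is the dyadic argument for triangular truncation (Kwapień and Pełczyński, 1970). The set $\{(j,t):j\le t\}$ is a disjoint union of $O(\log T)$ families of rectangles $I\times I'$. Within a family, the sets $I$ are disjoint and so are the sets $I'$. Put $\Pi_0=0$ and $\Pi_I=\sum_{j\in I}(\Pi_j-\Pi_{j-1})$. Each family contributes $\sum\Pi_IH\operatorname{diag}(1_{I'})$, which has norm at most $\|H\|$.

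(iii) Put $\varsigma_a=E\omega_a^3$. For symmetric $A$ and $M$ with zero diagonal,
$$
E[\langle A\rangle\langle M\rangle^2]=8\operatorname{tr}(AM^2)+4\sum_{a,b}A_{ab}M_{ab}^2\varsigma_a\varsigma_b .
$$
Take $A=[u]$ and sum over the entries of $\phi$. The first term gives $2\sum_t\{\operatorname{tr}([u]\Pi_t)+m_tf_t'[u]f_t\}$, which is exactly zero. Indeed, $f_t'[u]f_t=z_t'f_t=0$, and $\operatorname{tr}([u]\Pi_t)=\sum_jf_j'\Pi_tz_j$. The terms with $j\ge t$ vanish by (A.1). Those with $j<t$ equal $f_j'z_j=0$ by nesting.

The second term gives $2\sum_t\mathsf d(\Pi_t)'[u]\,\mathsf d(f_tf_t')$, where $\mathsf d(M)=(\varsigma_aM_{aa})_a$. For a projection $M$ we have $|\mathsf d(M)|^2\lesssim\operatorname{rank}M$. Each family of rectangles in (iv) therefore contributes at most a constant times
$$
\|u\|_{\rm op}\sum(\operatorname{rank}\Pi_I\cdot\#I')^{1/2}\le p\|u\|_{\rm op}. \qquad∎
$$

Parts (i) and (ii) imply, for unit vectors $u,v$ and $\|B\|\le1$,
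$$
Q_B\prec p^{3/2},\qquad|E[(u'\phi)(v'\phi)Q_B]|\lesssim p,\qquad|E[(u'\phi)Q_B^2]|\lesssim p^3\|u\|_{\rm op}+p^{5/2}. \tag{A.4}
$$
Column $j$ of $\Omega_0^{-1}D$ corresponds to the quadratic form $\langle\sum_t\Pi_tLf_t^0f_t^{0\prime}\rangle$. So part (iv) and (A.2) give, for unit $a\in\mathbb R^d$,
$$
\|\Gamma a\|_{\rm op}+\|\Lambda a\|_{\rm op}\prec\ell . \tag{A.5}
$$

**Lemma A.2 (Extreme eigenvalues).** All dimensions below are polynomial in $N$.

(i) If $v_1,\dots,v_n\in\mathbb R^M$ are independent and $a'v_i\prec1$ for unit $a$, then $\sum_i(v_iv_i'-Ev_iv_i')\prec\sqrt{nM}+M$.

(ii) If $\|B\|\le1$, the off-diagonal part of $(\phi_i'B\phi_j)_{i,j\le n}$ is $O_\prec(\sqrt{n(n+m)})$.

(iii) Let $p\lesssim\sqrt N$, and let $\Pi$ be a projection of rank at least $n+\delta_1N$, with $\delta_1>0$. For each $\delta>0$, with high probability $(\phi_i'\Pi\phi_j)_{i,j\le n}\succeq N^{1-\delta}I$.

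(iv) Let $p\lesssim\sqrt N$ and $m/N\to c<1$. For each $\delta>0$, with high probability $\sum_ig_ig_i'\succeq N^{1-\delta}I$.

*Proof.* Part (i) follows from (B3). Below, $\mathbf F$ is the matrix with rows $\phi_i'$, and $\mathbf F_I$ keeps the rows in $I$.

(ii) Averaging over random partitions of the units into sets $I$ and $I'$ reduces the claim to a bound on $\mathbf F_IB\mathbf F_{I'}'$. Conditionally on $\mathbf F_{I'}$, part (i) gives the bound $\sqrt n\|\mathbf F_{I'}\|$. It also gives $\mathbf F_{I'}\prec\sqrt{n+m}$.

(iii) Split the units into $O(N^\delta)$ blocks of size at most $N^{1-\delta}$. For a block $I$, let $\Pi^I$ project on the vectors in the range of $\Pi$ that are orthogonal to all $\phi_j$ with $j\notin I$. This projection is independent of the block and has rank at least $\delta_1N$. By (A.4) and (ii), $\mathbf F_I\Pi^I\mathbf F_I'\succeq(\delta_1N/2)I$ with high probability. Hence for every unit $a\in\mathbb R^n$,
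$$
|\Pi\mathbf F'a|^2\ge\max_I|\Pi^I\mathbf F_I'a_I|^2\gtrsim N^{1-\delta}.
$$

(iv) Apply (iii) with $\Pi=I$ to the first $(m-\lceil\delta_1N\rceil)_+$ rows. Their kernel has dimension at most $\lceil\delta_1N\rceil$.

We use the following case of Oliveira (2016, Theorem 1.1). Consider $n$ i.i.d. isotropic vectors whose one-dimensional projections have uniformly bounded fourth moments. If $n$ exceeds a large constant times the dimension, their sample second-moment matrix exceeds $I/2$, except with probability exponentially small in $n$. For small $\delta_1$ this applies to the remaining rows restricted to the kernel.

Write $u=u_0+u_1$, with $u_0$ in the kernel and $u_1$ orthogonal to it. With high probability, for all $u$,
$$
|u_1|\le N^{(\delta-1)/2}|\mathbf Fu|,\qquad\sqrt N|u_0|\lesssim|\mathbf Fu|+\|\mathbf F\||u_1| .
$$
The claim follows because $\mathbf F\prec\sqrt N$, $s_i\ge1/C$ and $\delta$ is arbitrary. ∎

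### A.2. Proofs for Section 3.1

Let $\psi$ be either $\phi$ or its coordinates in an orthonormal basis of the orthogonal complement of $\Gamma$. Put $w_i=s_i\psi_i$ and
$$
R=\Big(\frac1N\sum_iw_iw_i'+N^{-100}I\Big)^{-1}.
$$
The ridge term makes moments finite. By Lemma A.2(iv), $R\prec1$, and the ridge has a negligible effect on every statistic and identity below. We do not display that effect.

Call $b_i=b(s_i,\omega_i)$ *admissible* if $b_i\prec1$ and $E[b\psi\mid s]=0$. Let
$$
\beta^b=R\,\frac1N\sum_iw_ib_i,\qquad\beta=\beta^1,\qquad r_i=1-w_i'\beta .
$$
Then $|\beta^b|^2\le\|R\|N^{-1}\sum_ib_i^2\prec1$.

A subscript $(i)$ means that unit $i$ is omitted from all sums. Every bound below remains true when a fixed number of units is omitted. Put $q_i=w_i'R_{(i)}w_i/N$ and $y_i=w_i'\beta_{(i)}$. The Sherman–Morrison formula gives
$$
\begin{gathered}
Rw_i=\frac{R_{(i)}w_i}{1+q_i},\qquad R-R_{(i)}=-\frac{R_{(i)}w_iw_i'R_{(i)}}{N(1+q_i)},\qquad r_i=\frac{1-y_i}{1+q_i},\\
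\beta^b-\beta^b_{(i)}=\frac{R_{(i)}w_i(b_i-w_i'\beta^b_{(i)})}{N(1+q_i)},\qquad \sum_jb_jr_j-\Big(\sum_jb_jr_j\Big)_{(i)}=(b_i-w_i'\beta^b_{(i)})r_i .
\end{gathered}\tag{A.6}
$$
Finally, let $\tau_N=E\operatorname{tr}R/N$, $\vartheta_i=(1+s_i^2\tau_N)^{-1}$ and $\kappa_N=E[s^2\vartheta]$.

**Lemma A.3 (The regression of ones on the moments).** Let $u,v$ be nonrandom unit vectors, and let $b$ be admissible.

(i) $\tau_N\to\tau$, $\;(1+q_i)^{-1}-\vartheta_i\prec N^{-1/4}$, $\;ER-I/\kappa_N\prec N^{-1/2}$, and $u'(R-I/\kappa_N)v\prec N^{-1/2}$.

(ii) The variables $u'\beta^b$ and $N^{-1}\sum_ib_ir_i-E[b\vartheta]$ have means $O_\prec(N^{-1/4})$. They differ from their means by $O_\prec(N^{-1/2})$.

(iii) $|\beta|^2\to\tau$ in $L^1$.

(iv) If $\psi=\phi$, then $\|\beta\|_{\rm op}+\|(R-I/\kappa_N)u\|_{\rm op}\prec N^{-1/4}$.

*Proof.* By (A.6), each of $\operatorname{tr}R/N$, $u'Rv$, $u'\beta^b$, $N^{-1}\sum_ib_ir_i$ and $|\beta|^2$ has influence $1/N$. By (B2), each is within $O_\prec(N^{-1/2})$ of its mean.

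(i) Put $Q=\psi_1'R_{(1)}\psi_1-\operatorname{tr}R_{(1)}$, so that $Q\prec N^{3/4}$ by (A.4). Then
$$
(1+q_1)^{-1}=\vartheta_1-s_1^2\vartheta_1^2Q/N+O_\prec(N^{-1/2}).
$$
Substitute this in $u'v=E[u'R_{(1)}w_1w_1'v/(1+q_1)]$. By the middle bound in (A.4), the term with $Q$ contributes $O_\prec(p/N)$. Thus $I-\kappa_NER\prec N^{-1/2}$, and $1/\kappa_N\prec1$. Taking traces gives $1-E\vartheta=\kappa_N\tau_N\to c$, so $\tau_N\to\tau$.

(ii) The two means are $E[u'R_{(1)}w_1b_1/(1+q_1)]$ and $E[b_1(1-y_1)/(1+q_1)]-E[b\vartheta]$. Both vanish when $(1+q_1)^{-1}$ is replaced by $\vartheta_1$.

(iii) The normal equations give $Er_1^2=Er_1$. Therefore
$$
E\vartheta^2+E[s^2\vartheta^2]\,E|\beta|^2=E\vartheta+o(1)=E\vartheta^2+\tau_NE[s^2\vartheta^2]+o(1).
$$

(iv) The means are covered by (i) and (ii). Deleting unit $i$ changes $[\beta]$ or $[Ru]$ by a matrix $Z_i=t_i[R_{(i)}g_i]/N$, with a scalar $t_i\prec1$. So $Z_i\prec N^{-1/2}$.

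Condition on the other units. For a unit vector $z$, each of the $p$ coordinates of $[R_{(i)}g_i]z$ is a linear form in $g_i$ of norm at most $\|R_{(i)}\|$. By Hölder's inequality, the conditional mean of $Z_i^2$ is $O_\prec(p/N^2)$. Apply (B3) to the Doob martingale, using Jensen's inequality for the matrix square. The resulting bound is $\sqrt{p/N}\lesssim N^{-1/4}$. ∎

**Lemma A.4 (Central limit theorem).** Let $\psi$ be the part of $\phi$ orthogonal to $\Gamma$. For fixed $a_1,a_2\in\mathbb R^d$, put $u=\Gamma a_1$, $v=\Lambda a_2$, $x_i=u'g_i$ and $z_i=v'g_i$. Along any subsequence on which $|v|^2+2\kappa u'v+\kappa|u|^2\to\sigma^2$,
$$
F=N^{-1/2}\sum_i(z_i+x_ir_i)\to_d\mathrm N(0,\sigma^2).
$$

*Proof.* Let $E_1$ integrate over unit 1 only.

*Step 1: $E_1[x_1r_1]\prec\ell N^{-1/2}$.* Take $Q$ as in the previous proof, and put $\hat\vartheta=(1+s_1^2\operatorname{tr}R_{(1)}/N)^{-1}$. Then
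$$
(1+q_1)^{-1}=\hat\vartheta-s_1^2\hat\vartheta^2Q/N+s_1^4\hat\vartheta^3Q^2/N^2+O_\prec(N^{-3/4}). \tag{A.7}
$$
Let $\chi=u'\phi_1$ and $\upsilon=\beta_{(1)}'\psi_1$. The scale $s_1$ is independent of $(\chi,\upsilon,Q)$, and $E_1\chi=E_1[\chi\upsilon]=0$. Four terms remain.

(a) We have $E_1[\chi Q]/N=\operatorname{tr}(AR_{(1)})/N$, where $A=E[\chi\psi_1\psi_1']$. By (A.5) and Lemma A.1(ii)–(iii), $A\prec\ell$ and $\operatorname{tr}A\prec\ell\sqrt N$. Replacing $\phi$ by $\psi$ changes this trace by only $O(1)$. The term has influence $\ell/N$, and its mean is $O_\prec(\ell N^{-1/2})$ by Lemma A.3(i).

(b) We have $E_1[\chi\upsilon Q]/N=\beta_{(1)}'W(R_{(1)})$, where $W$ is the linear map $W(B)=E[\chi\psi_1(\psi_1'B\psi_1)]/N$. Since $\chi$ is uncorrelated with $\psi_1$, the entries of $NW(aa')$ are fourth cumulants. So $W(aa')\prec\ell|a|^2/N$. Thus $W(R_{(1)})$ has influence $\ell/N$ and lies within $O_\prec(\ell N^{-1/2})$ of its mean. That mean is a nonrandom vector of norm $O_\prec(N^{-1/2})$, by (A.4). Its inner product with $\beta_{(1)}$ is $O_\prec(N^{-3/4})$, by Lemma A.3(ii).

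(c) By (A.4), $E_1[\chi Q^2]/N^2\prec\ell N^{-1/2}$.

(d) In $E_1[\chi\upsilon Q^2]/N^2$, replace $Q$ by the form $\langle K\rangle$ of Lemma A.1(i), at a cost of $O_\prec(N^{-3/4})$. The numerator becomes a fourth cumulant, which is $O_\prec(\ell N^{3/2})$, plus $2E_1[\chi\langle K\rangle]E_1[\upsilon\langle K\rangle]$. The first factor is $O_\prec(\sqrt N)$ by (a), and the second is $O_\prec(N^{3/4})$.

Since $\ell\ge N^{-1/4}$, all four terms are $O_\prec(\ell N^{-1/2})$.

*Step 2: Stein's equation.* By (A.6), with the admissible variable $b=x$,
$$
F-F_{(1)}=N^{-1/2}\{z_1+(x_1-w_1'\beta^x_{(1)})r_1\}.
$$
Let $h(F)=e^{\mathrm i\zeta F}$. Exchangeability, Taylor's formula and Step 1 give
$$
E[Fh(F)]=E\Big[h'(F_{(1)})\,E_1\big\{(z_1+x_1r_1)(z_1+x_1r_1-r_1w_1'\beta^x_{(1)})\big\}\Big]+o(1).
$$
Replace $r_1$ by $\vartheta_1(1-y_1)$ and condition on $s_1$. Every third or fourth cumulant that arises contains $x_1$ or $z_1$, and so is $O_\prec(\ell)$. The inner expectation is therefore
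$$
|v|^2+2\kappa_Nu'v+|u|^2E_1[s_1^2\vartheta_1^2(1+s_1^2|\beta_{(1)}|^2)]-\kappa_NE[(v'\phi)\psi]'\beta^x_{(1)}+O_\prec(\ell).
$$
By Lemma A.3 this converges to $\sigma^2$ in $L^1$. The characteristic function $\varphi$ of $F$ thus satisfies $\varphi'(\zeta)=-\sigma^2\zeta\varphi(\zeta)+o(1)$, uniformly on compact sets. ∎

**Lemma A.5 (Noise in the Jacobian).** Let $\psi=\phi$ and $\bar k=N^{-1}\sum_is_ik_i$. Then $\bar k\prec\ell$ and $\bar k'\beta\prec\ell N^{-1/2}$.

*Proof.* By (A.2), $k_i\prec\ell\sqrt N$, which gives the first claim. By (A.6), $\bar k'\beta$ has influence $\ell/N$. By Lemma A.3(i), applied conditionally on unit 1, its mean is
$$
N^{-1}E[s_1^2r_1k_1'R_{(1)}\phi_1]=(N\kappa_N)^{-1}E[s_1^2r_1k_1'\phi_1]+O_\prec(\ell N^{-1/2}).
$$
Now
$$
k'\phi=\sum_t(m_t+\langle\Pi_t\rangle)(\omega'Lf_t)(f_t'\omega)-\Gamma_j'\phi .
$$
The form $\langle\Pi_t\rangle$ does not involve the coordinates that support $f_t$. So the mean of $k'\phi$ is $\sum_tm_tf_t'Lf_t$, which is $O(\ell p)$ by (A.3). The centered part $Z$ of $k_1'\phi_1$ is $O_\prec(\ell p^{3/2})$. To see this, use (B1) for the terms with $m_t$ and the triangle inequality for those with $\langle\Pi_t\rangle$. Hence
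$$
E[s_1^2r_1Z]=-E[s^3\vartheta]\,E[Z\phi_1]'E\beta_{(1)}+O_\prec(\ell\sqrt N).
$$
This is $O_\prec(\ell\sqrt N)$ by Lemma A.3(ii). ∎

We now restore sample demeaning, which replaces $\xi_i$ by $\xi_i-\mu$, with $\mu=N^{-1}\sum_i\xi_i\prec N^{-1/4}$. For the version without demeaning, set $\mu=0$ and omit the constant instrument below.

Let $\mathbf D_j$ be the $N\times m$ matrix whose rows are the $j$th columns of the demeaned Jacobians, and let $\mathbf s=(s_i)_i$. By (A.2) and Lemma A.2(i),
$$
\mathbf D_j=\mathbf s\Gamma_j'+O_\prec(\ell\sqrt N),\qquad\bar D_j=(\mathbf s'\mathbf 1/N)\Gamma_j+\bar k+O_\prec(\ell N^{-1/2}). \tag{A.8}
$$
From here on, bounds involving the estimators are understood on an event of probability tending to one.

**Lemma A.6 (The first step).** $\hat\Lambda-\Lambda\prec\ell$, and $\tilde\theta-\theta^0=N^{-1}\sum_i\Lambda'g_i+O_\prec(\ell N^{-1/2})$.

*Proof.* Lemma A.2(i) gives $\hat\Omega_0-\Omega_0\prec N^{-1/4}$. Together with (A.8), this proves the first claim.

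Let $\mathsf H_t$ be the $N\times N$ projection on a constant and the instruments of date $t$, again with a negligible ridge. Put $e_{it}=f_t^{0\prime}\xi_i$ and $v_{it}=\xi_i'(I-\Pi_t)Lf_t^0$. Coordinate $j$ of $N\bar D'\hat\Omega_0^{-1}\bar g(\theta^0)$ is
$$
\sum_i(D'\Omega_0^{-1}g_i)_j+\sum_tv_t'\mathsf H_te_t-N\mu'L\Big(\sum_tf_t^0f_t^{0\prime}\Big)\mu .
$$
The last term is $O_\prec(\ell\sqrt N)$. It suffices to prove the same for the middle term.

The matrix $\mathsf H_t$ does not depend on errors dated $t$ or later. So the middle term has mean $\sum_tn_tf_t^{0\prime}Lf_t^0$, where $n_t=E\sum_is_i\mathsf H_{t,ii}$ is nondecreasing and $O(p)$. By (A.3) this mean is $O(\ell p)$.

Let $\hat v_{it}$ and $\hat e_{it}$ be the leave-one-out predictions of $v_{it}$ and $e_{it}$ from the instruments. Their coefficient vectors are $O_\prec(\ell\sqrt{p/N})$ and $O_\prec(\sqrt{p/N})$, and the leverages are $O_\prec(p/N)$. By the updating formula, deleting unit $i$ changes the middle term by
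$$
\sum_t(v_{it}\hat e_{it}+\hat v_{it}e_{it})+O_\prec(\ell Tp/N).
$$
Given $s_i$ and the other units, this sum is a centered polynomial of degree two in $\omega_i$. By Lemma A.1(iv), its coefficients have norm $O_\prec(\ell\sqrt{Tp/N})$. The influence is therefore $\ell$, and (B2) completes the proof. ∎

**Proof of Theorem 3.1.** Take $\psi=\phi$, and let $G$ have rows $g_i'$.

*Step 1: the perturbation.* Write $\tilde G=G+M$, with $M=M_1+M_2$. Demeaning contributes
$$
M_1u=-\Xi[u]\mu,\qquad\text{where }\Xi\text{ has rows }(2\xi_i-\mu)',
$$
and $\Xi\prec\sqrt N$. By (A.8), the first step contributes
$$
M_2=-\mathbf s(\tilde\theta-\theta^0)'\Gamma'+O_\prec(\ell).
$$

Linear forms in $\xi_i$ are admissible. Apply Lemma A.3(ii) to each of the $p$ coordinates for the fluctuations, and to each unit direction for the means. This gives
$$
\Xi'r\prec N^{3/4},\qquad\Xi'GR\Gamma\prec N^{3/4}. \tag{A.9}
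$$
Lemma A.3 and (A.5) also give $\|\beta\|_{\rm op}\prec N^{-1/4}$, $\Gamma'\beta\prec N^{-1/4}$ and $\|R\Gamma_j\|_{\rm op}\prec\ell$. Consequently,
$$
M\prec N^{1/4},\qquad M_1\beta\prec1,\qquad M_2\beta\prec\ell,\qquad M'r\prec\sqrt N. \tag{A.10}
$$
In particular, $\tilde R$ exists and $\tilde R-R\prec N^{-1/4}$.

*Step 2: expansion of the estimator.* Let $\tilde\beta=\tilde R\,\bar g(\tilde\theta)$. Since $G'r=0$,
$$
\tilde\beta-\beta=\tilde R(M'r-\tilde G'M\beta)/N=R(M'r-G'M\beta)/N+O_\prec(N^{-3/4}).
$$
So $\tilde\beta-\beta\prec N^{-1/2}$.

Multiply by $\Gamma'$. By (A.9), the two terms involving $M_1$ are $O_\prec(\ell N^{-1/2})$. So is the term involving $M_2\beta$. In the remaining term, $\Gamma'R\Gamma\to_pI/\kappa$ and $\mathbf s'r/N\to_p\bar s(1-\lambda)$. Hence
$$
\Gamma'\tilde\beta=\Gamma'\beta-\kappa^{-1}\bar s(1-\lambda)(\tilde\theta-\theta^0)+o_p(N^{-1/2}).
$$

Let $r_i^\perp$ be the residuals used in Lemma A.4, and put $\theta^\dagger=(N\bar s)^{-1}\sum_i\Gamma'g_ir_i^\perp$. By the Frisch–Waugh theorem, $\Gamma'\beta=\bar s(\Gamma'R\Gamma)\theta^\dagger$. By (A.8) and Lemma A.5,
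$$
\bar D'\tilde\beta=\bar s\,\Gamma'\tilde\beta+o_p(N^{-1/2}),\qquad\bar D'\tilde R\bar D\to_p\bar s^2I/\kappa .
$$
The second limit proves (ii). Since $\hat\theta=\tilde\theta+(\bar D'\tilde R\bar D)^{-1}\bar D'\tilde\beta$,
$$
\hat\theta-\theta^0=\theta^\dagger+\lambda(\tilde\theta-\theta^0)+o_p(N^{-1/2}).
$$
We have $\Sigma^*=I/(N\bar s^2)$ and $\Gamma'\Lambda=I/\bar s$. By Lemmas A.4 and A.6, $\theta^\dagger$ and $\tilde\theta-\theta^0$ are jointly asymptotically normal, with variances $\kappa\Sigma^*$ and $\Sigma_1$ and covariance $\kappa\Sigma^*$. This proves (i).

*Step 3: Windmeijer's matrix.* We have $\tilde R\,\bar g(\hat\theta)=\beta+O_\prec(N^{-1/2})$. With $g_s=G'\mathbf s/N$, (A.8) and (A.10) give
$$
-\partial S(\tilde\theta)/\partial\theta_j=\Gamma_jg_s'+g_s\Gamma_j'+O_\prec(\ell).
$$
Here $\Gamma_j'\beta\prec N^{-1/4}$, while $g_s'\beta=\mathbf s'(\mathbf 1-r)/N\to_p\bar s\lambda$. It follows that $\hat\Psi\to_p\lambda I$. By Lemma A.6 and the law of large numbers, $N(\hat\Sigma_1-\Sigma_1)\to_p0$. Therefore
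$$
\hat\Sigma_W=\kappa\Sigma^*+2\lambda\kappa\Sigma^*+\lambda^2\Sigma_1+o_p(N^{-1}),
$$
which proves (iii). ∎

### A.3. Proofs for Section 3.2

**Proof of Theorem 3.2.** Take $\psi=\phi$, and let $P$ be the projection on the columns of $G$.

*Step 1: reduction.* We have $J=\mathbf 1'\hat P\mathbf 1-O_p(1)$ and
$$
N-\mathbf 1'\hat P\mathbf 1=|r-M\beta|^2-|\tilde G(\tilde\beta-\beta)|^2 .
$$
By (A.9) and (A.10), the right side is $|r|^2+O_\prec(\ell\sqrt N)$. Since $m=\sum_iP_{ii}=\sum_iq_i/(1+q_i)$, it suffices to study
$$
F=\frac{\mathbf 1'P\mathbf 1-m}{\sqrt N}=\frac1{\sqrt N}\sum_i\frac{y_i}{1+q_i},\qquad F-F_{(1)}=\frac1{\sqrt N}\Big\{1-\frac{(1-y_1)^2}{1+q_1}\Big\}.
$$

*Step 2: the mean.* Define the linear map $U(B)=E[\phi\,(\phi'B\phi)]/N$. By (A.7), (A.4) and Lemma A.3(iv),
$$
E_1\frac{y_1}{1+q_1}=-E_1[s_1^3\hat\vartheta^2]\,\beta_{(1)}'U(R_{(1)})+O_\prec(N^{-3/4}).
$$
Lemma A.1 gives
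$$
|u'U(aa')|\lesssim\|u\|_{\rm op}|a|^2/N,\qquad U(I)\prec N^{-1/2},\qquad|U(B)|\lesssim N^{-1/4}\|B\| .
$$
With (B2) and Lemma A.3(i), these imply $U(R)\prec N^{-1/2}$. They also show that $\beta'U(R)$ has influence $N^{-5/4}$, so it is within $O_\prec(N^{-3/4})$ of its mean.

That mean is $E[g_2'R_{(2)}U(R)/(1+q_2)]$. Split $R$ into $R_{(2)}$ and its rank-one update. The part with $R_{(2)}$ is $O_\prec(N^{-3/4})$, because it vanishes when $(1+q_2)^{-1}$ is replaced by $\vartheta_2$. The update contributes
$$
-N^{-2}E[s^3\vartheta^2]\,E[(\phi'R_{(2)}\phi_2)^3]+O_\prec(N^{-3/4}),
$$
where $\phi$ is an independent copy.

By Lemma A.3(iv), $\|(R_{(2)}-I/\kappa_N)\phi_2\|_{\rm op}\prec N^{1/4}$. Lemma A.1(ii) then gives, integrating over $\phi$ only,
$$
E_\phi(\phi'R_{(2)}\phi_2)^3=\kappa_N^{-3}E_\phi(\phi'\phi_2)^3+O_\prec(N^{5/4}). \tag{A.11}
$$
We conclude that $NE_1[y_1/(1+q_1)]=B_N+O_\prec(N^{1/4})$, where
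$$
B_N=\frac{(E[s^3\vartheta^2])^2}{\kappa_N^3}\,\frac{E(\phi_1'\phi_2)^3}{N}=O(\sqrt N).
$$

*Step 3: the limit.* Repeat Step 2 of Lemma A.4 for $F-B_N/\sqrt N$. The inner expectation is now $E_1[\vartheta_1y_1\{1-\vartheta_1(1-y_1)^2\}]+O_\prec(N^{-1/4})$. The third moment of $y_1$ is $O_\prec(N^{-1/4})$, by Lemma A.3(iv). So this expectation converges in $L^1$ to
$$
\sigma^2=\lim2\tau_NE[s^2\vartheta^2]=\lim2E[\vartheta(1-\vartheta)]>0 .
$$
Hence $(J-m-B_N)/\sqrt N\to_d\mathrm N(0,\sigma^2)$.

*Step 4: the estimates.* By (A.10), $\hat P-P\prec N^{-1/4}$. Thus $1-\hat P_{ii}=\vartheta_i+O_\prec(N^{-1/4})$, and $\hat\sigma_J^2/N\to_p\sigma^2$. For $i\ne j$, (A.6) gives
$$
P_{ij}=s_is_j\vartheta_i\vartheta_j\,\phi_i'R_{(ij)}\phi_j/N+O_\prec(N^{-3/4}),\qquad P_{ij}\prec N^{-1/2}.
$$
Moreover,
$$
\sum_{i\ne j}|\hat P_{ij}^3-P_{ij}^3|\lesssim\Big(\sum_{i\ne j}P_{ij}^4\Big)^{1/2}|\hat P-P|_F+\|\hat P-P\|\,|\hat P-P|_F^2\prec N^{1/4}.
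$$
So $\hat B/\sqrt N=N^{-2}\sum_{i\ne j}Z_{ij}+o_p(1)$, where
$$
Z_{ij}=s_i^3s_j^3\vartheta_i^2\vartheta_j^2\big(\phi_i'R_{(ij)}\phi_j/\sqrt N\big)^3\prec1 .
$$
Replacing $R_{(12)}$ and $R_{(34)}$ by $R_{(1234)}$ changes $Z_{12}$ and $Z_{34}$ by $O_\prec(N^{-1/2})$. It also makes them independent given the remaining units. By (A.11), their conditional means are $B_N/\sqrt N+O_\prec(N^{-1/4})$. Chebyshev's inequality yields $\hat B=B_N+o_p(\sqrt N)$.

When $s_i\equiv1$, both $\vartheta$ and $\kappa_N$ converge to $1-c$, which gives the last claims. ∎

**Details for Example 3.2.** Here $\phi$ is an orthogonal projection of $\Phi=(\omega_a\omega_b)_{a<b}$ of codimension $2T+1$. So $\phi_1'\phi_2-\Phi_1'\Phi_2\prec\sqrt T$. In $E(\Phi_1'\Phi_2)^3$, the three index pairs must form a triangle or all coincide. This gives $p(p-1)(p-2)+O(p^2)$. Hence $B_N/\sqrt{2m}\sim(1-c)T^2/N\to2c(1-c)$.

### A.4. Proofs for Section 3.3

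Write $\varepsilon_t=Y_{it}$. The moment vector at $\theta^0=0$ has blocks
$$
g_{(a)}=\varepsilon_a\,(\varepsilon_{a+j+1}-\varepsilon_{a+j})_{1\le j\le T-1-a},\qquad0\le a\le T-2 .
$$
Its covariance matrix $\Omega$ is block diagonal, with tridiagonal blocks $(-1,2,-1)$. Lemma A.1(i) and Lemma A.2 apply to $\Omega^{-1/2}g$.

Let $\mathsf S$ shift each block down by one position. Let $\Gamma$ now be the vector with $-1$ in the first position of each block and zeros elsewhere. Then
$$
D_i=\mathsf Sg_i+\Gamma+k_i,
$$
where $k_i$ is centered and supported on the first positions. Thus $\bar k\prec\sqrt{T/N}$. In both parts of the theorem, the matrix with rows $D_i'$ is $O_\prec(\sqrt{NT})$, so $\tilde G-G\prec1$.

**Proof of Theorem 3.3(i).** The eigenvalues of $\Omega$ have a limiting arcsine distribution on $[0,4]$. Since $c>1$, at least $(1+\delta_1)N$ of them exceed some $\delta_1>0$. By Lemma A.2(iii), $G^+\prec N^{-1/2}$ on an event of high probability.

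Therefore $\bar D'S(\tilde\theta)^+\bar D\prec T$. Also, $S(\tilde\theta)^+\bar g(\tilde\theta)=\beta+O_\prec(N^{-1/2})$, where $\beta=G^+\mathbf 1$. Since $\bar D\prec\sqrt T$ and $\tilde\theta=O_p(T^{-3/2})$, it suffices to prove
$$
(\mathsf S\bar g)'\beta+\Gamma'\beta\to_p-\frac{(c-1)^2}{c(2c-1)}<0. \tag{A.12}
$$

*Step 1: the projection on the kernel.* Put $\iota=N^{-100}$. Replace $\beta$ by $(G'G+\iota I)^{-1}G'\mathbf 1$, which is a negligible change, and let $\Pi=\iota(G'G+\iota I)^{-1}$. With $v_i=\Pi_{(i)}g_i/(\iota+g_i'\Pi_{(i)}g_i)$, the updating formulas read
$$
\beta=\sum_iv_i,\quad I-\Pi=\sum_iv_ig_i',\quad\beta-\beta_{(i)}=v_i(1-g_i'\beta_{(i)}),\quad\Pi-\Pi_{(i)}=-v_ig_i'\Pi_{(i)} .
$$
Deterministically, $\operatorname{tr}(\Omega\Pi_{(i)})\ge\delta_1^2N$. Put $\bar\Pi=E\Pi_{(1)}$ and $\nu=\operatorname{tr}(\Omega\bar\Pi)/N\asymp1$. By (B2) and (A.4),
$$
g_1'\Pi_{(1)}g_1/N=g_1'\bar\Pi g_1/N+O_\prec(N^{-1/2})=\nu+O_\prec(N^{-1/4}). \tag{A.13}
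$$
Taking expectations in the formula for $I-\Pi$ gives $I-\bar\Pi=\bar\Pi\Omega/\nu+o(1)$ in operator norm. Thus $\bar\Pi=B+o(1)$, where $B=\nu(\Omega+\nu I)^{-1}$. Dereziński et al. (2020) obtain this formula for sub-Gaussian vectors.

Write $\nu=(1-\rho)^2/\rho$ with $\rho\in(0,1)$. Inverting a tridiagonal block of size $n$ gives
$$
B_{jk}=\frac{1-\rho}{1+\rho}\rho^{|j-k|}+O(\rho^{j+k}+\rho^{2n-j-k}),\qquad B_{j1}=\nu\rho^j+O(\rho^n).
$$
Since $\Omega B=\nu(I-B)$, the definition of $\nu$ yields $2c\rho/(1+\rho)\to1$. Equivalently, $\rho\to1/(2c-1)$.

*Step 2: the two means.* The terms in (A.12) have influences $1/N$ and $\sqrt T/N$, so both concentrate. The first has mean
$$
\frac{\operatorname{tr}(\mathsf S'B\Omega)}{N\nu}+o(1)=-c\rho\,\frac{1-\rho}{1+\rho}+o(1)=-\frac{1-\rho}2+o(1).
$$
The second has mean $NE[\Gamma'v_1]$. Expanding the denominator of $v_1$ by (A.13), this equals
$$
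-\frac{E[(\Gamma'\bar\Pi g)(g'\bar\Pi g)]}{N\nu^2}+o(1).
$$
By Cauchy–Schwarz and Lemma A.1(i), replacing $\bar\Pi$ by $B$ costs $o(T^{1/2}T^{3/2}/N)=o(1)$.

Up to boundary terms, $\Gamma'Bg=\sum_a\sum_{j\ge1}l_j\varepsilon_a\varepsilon_{a+j}$, where
$$
l_1=\nu\rho,\qquad l_j=-\nu(1-\rho)\rho^{j-1}\quad(j\ge2).
$$
Block $a'$ of $g'Bg$ is $\varepsilon_{a'}^2$ times a quadratic form in later errors. Away from the boundary, the entries of that form at distance $j\ge1$ from the diagonal are $M_j=-\nu\rho^j(1-\rho)/(1+\rho)$. The product of this block with $\varepsilon_a\varepsilon_{a+j}$ has mean $2M_j$ if $a'<a$, and mean zero otherwise. The boundary terms sum to $O(T)$. Therefore
$$
E[(\Gamma'Bg)(g'Bg)]=2m\sum_jl_jM_j+O(T)=-2m\nu^2\,\frac{\rho^2(1-\rho)}{(1+\rho)^2}+O(T).
$$
So the second mean is $\rho(1-\rho)/(1+\rho)+o(1)$. The two means add up to $-(1-\rho)^2/\{2(1+\rho)\}+o(1)$, which proves (A.12). ∎

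**Proof of Theorem 3.3(ii).** Now $N\asymp T^{3/2}$. Let $K=\tilde G\tilde G'$ and $h=\tilde G\bar D$. By (A.4) and Lemma A.2(ii), $K=2m\{I+O_\prec(T^{-1/4})\}$. Since $S(\tilde\theta)^+=N\tilde G'K^{-2}\tilde G$,
$$
\hat\theta-\tilde\theta=\frac{h'K^{-1}\mathbf 1}{N\,h'K^{-2}h}.
$$
We have $\operatorname{tr}(\mathsf S\Omega)=-m+O(T)$. So each entry of $G\mathsf S\bar g$ equals $-m/N+O_\prec(\sqrt{m/N})$. The entries of $G\Gamma$ are i.i.d. with mean zero and variance $2(T-1)$. Finally, $G\bar k\prec T^{3/4}$ and $(\tilde G-G)\bar D\prec\sqrt T$. It follows that
$$
h=-(m/N)\mathbf 1+G\Gamma+o_p(\sqrt{NT}).
$$
Because $m\asymp N\sqrt T$, we obtain $h'\mathbf 1=-m\{1+o_p(1)\}$ and $|h|^2=(m^2/N+2NT)\{1+o_p(1)\}$. Substituting,
$$
\hat\theta=-\frac2{1+2N^2T/m^2}+o_p(1)\to_p-\frac{2b}{b+8}. \qquad∎
$$
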